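\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\EM}{\mathrm{EM}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\ep}{\varepsilon}
\allowdisplaybreaks

\title{Generalization Error of the EM Algorithm\\ for Densities That May Vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
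\maketitle

\begin{abstract}
The nonparametric EM algorithm, or Richardson--Lucy iteration, is a standard method for learning a distribution from noise-corrupted samples. It is usually regularized by early stopping, and it has been unclear whether this makes it statistically optimal.
We settle the question for deconvolution on the $d$-dimensional torus, over H\"older balls with no lower bound on the target density.
For positive noise densities with Fourier decay of order $a>d$, we find the exact Hellinger rate of the best iterate. It is polynomially slower than the minimax rate for every smoothness, and it stops improving at smoothness $6a/(2a-1)$.
For Gaussian noise, EM attains the minimax Hellinger rate if and only if the smoothness is at most $3$.
The suboptimality persists when the stopping time is chosen with knowledge of the target.
\end{abstract}
\textbf{Keywords:} EM algorithm, deconvolution, early stopping, minimax rate, saturation.

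\section{Introduction}

In many learning problems, the samples of a target density $p_*$ are seen only after corruption. We observe $Y_i=X_i+Z_i$ for $i=1,\dots,n$, where $X_i\sim p_*$ and the independent noise $Z_i$ has a known density $k$.
The EM algorithm \cite{dempster,laird} estimates $p_*$ by repeatedly replacing the current density with the average of its $n$ posteriors:
\begin{equation}\label{EM}
p_{t+1}(x)=\frac1n\sum_{i=1}^n\frac{k(Y_i-x)\,p_t(x)}{\int k(Y_i-x')\,p_t(x')\,dx'} .
\end{equation}
This iteration is used in image deblurring \cite{richardson,lucy}, emission tomography \cite{shepp} and empirical Bayes \cite{lairdlouis}. Neural implementations are used to unfold collider data \cite{omnifold} and to train diffusion models on corrupted observations \cite{rozet}.

The likelihood is maximized by a discrete measure \cite{lindsay}, so one stops the iteration early. For linear iterations, early stopping is known to give minimax rates \cite{bissantz}. Is the same true for EM? Two features of (\ref{EM}) make this hard to decide.
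\begin{enumerate}
\item Multiplicative updates:

The increment of $p_t(x)$ is proportional to $p_t(x)$, so regions of low density are learned slowly. A single stopping time has to serve all regions.

\item Zeros of the target:

The usual smoothness classes contain densities that vanish, as images with dark regions do. The natural variable of EM is $\log p_t$, and $\log p_*$ can be singular even when $p_*$ is analytic. This rules out a uniform linearization around the target.
\end{enumerate}

We show that the answer is negative, and we determine by how much. Suppose that $|\hat k(m)|\asymp(1+|m|)^{-a}$ and that $p_*$ ranges over a H\"older ball of smoothness $s$. A classical linear method has squared Hellinger error $O(n^{-s/(2s+2a+d)})$. For the worst target, the best EM iterate has squared Hellinger error
\begin{equation}\label{main rate}
\inf_{t\ge0}\He^2(p_t,p_*)\ \asymp\ n^{-\frac{\bar s}{2\bar s+2a+d+\bar s d/(2a)}},\qquad \bar s=\min\Big(s,\frac{6a}{2a-1}\Big).
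\end{equation}
The first feature produces the extra term $\bar sd/(2a)$, and the second produces the cap on $\bar s$.
For example, take Laplace noise on the circle and $p_*(x)=1-\cos2\pi x$. The best iterate has error of order $n^{-2/7}$, while the exponent of the linear method tends to $1/2$ as $s\to\infty$.
For Gaussian noise, EM has rate $(\log n)^{-\min(s,3)/2}$ and the minimax rate is $(\log n)^{-s/2}$.

Section \ref{sec setting} describes the model, and Section \ref{sec general} gives an error bound for arbitrary bounded targets. Sections \ref{sec ordinary} and \ref{sec gaussian} state the exact rates for the two kinds of noise. The proofs are collected in Section \ref{sec proofs}, and Section \ref{sec discussion} lists what remains open.

\subsection{Related work}

\begin{itemize}
\item Convergence of EM:

The monotonicity properties of (\ref{EM}) are classical \cite{csiszar}. The closest earlier analysis is that of Resmerita, Engl and Iusem \cite{resmerita}. For kernels bounded above and below and deterministic noise, they give a stopping rule under which the fitted data $k*p_t$ converge. The survey \cite{clason} reviews this theory and asks for the analysis of other stopping rules. Sparsity of the likelihood maximizers is studied in \cite{pouchol}. Early stopping is proposed as a statistical method in \cite{lairdlouis,chae1}, and recently for cryo-electron microscopy in \cite{mordant}. We know of no published upper or lower bound on the rate of the stopped iterates over a smoothness class.

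\item Other estimators:

Minimax rates for deconvolution are classical \cite{fan}. Likelihood methods with explicit smoothing are studied in \cite{silverman,eggermont,kimsen}. Mirror descent on a quadratic loss has known rates under source conditions, which for the entropy are conditions on $\log p_*$ \cite{burger,jin}. The approximation theory of exponential families in \cite{barron} also assumes that $\log p_*$ is smooth.

\item Uneven convergence:

In tomography, it has long been observed that the resolution reached by EM depends on the object \cite{liow}. An approximate noise analysis in the variable $\log p_t$ is given in \cite{barrett}. Our lower bounds quantify the statistical cost of this unevenness.

\item Techniques:

Yang and E \cite{yangE} bound the effect of sampling on a training trajectory by using that the data enter only through a kernel. They, and earlier Wojtowytsch and E \cite{wojtowytsch}, also derive lower bounds from the slow growth of a function norm during training. We use both devices. Our Lyapunov function is the usual one for gradient descent \cite{bansal}. For late times we compare the likelihood near the target with the likelihood farther away, as Chatterjee \cite{chatterjee} does for least squares. The treatment of zeros relies on Glaeser-type inequalities \cite{glaeser,ghisi}.
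\end{itemize}

\section{Problem Setting}\label{sec setting}

Let $\Omega=\R^d/\Z^d$, and write $\hat f(m)$, $m\in\Z^d$, for the Fourier coefficients of a function or measure. Put $\lb m\rb=(1+|m|^2)^{1/2}$. The Sobolev space $H^\sigma$ has norm $\|f\|_{H^\sigma}^2=\sum_m\lb m\rb^{2\sigma}|\hat f(m)|^2$, and $\|f\|$ is the $L^2$ norm. The projection onto frequencies $|m|\le M$ is $\Pi_M$.

Fix $\delta\in(0,1)$. Positive constants $c,C$, including those hidden in $\asymp$, may depend on $d,k,\delta$ and on the parameters $a,s,B$ below. All statements are for $n$ larger than a constant of the same kind. ``With probability $1-\delta$'' means with at least that probability.

\subsection{Noise model}

The noise density $k$ satisfies
\begin{equation}\label{noise}
\inf_\Omega k>0,\qquad 0<|\hat k(m)|\le C\lb m\rb^{-a}\quad\text{for some } a>d .
\end{equation}
We consider two cases.
\begin{enumerate}
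\item Ordinary smooth noise: $|\hat k(m)|\asymp\lb m\rb^{-a}$. Examples are the periodized Laplace density ($d=1$, $a=2$) and the Bessel kernels $\hat k(m)=\lb m\rb^{-a}$.
\item Gaussian noise: $\hat k(m)=e^{-\varsigma|m|^2}$ with $\varsigma>0$. Here we use (\ref{noise}) with $a=d+1$.
\end{enumerate}
Write $Kp=k*p$ and $K^*\mu(x)=\int k(y-x)\,d\mu(y)$. The observations have density $q_*=Kp_*$ and empirical measure $Q_n$. The sampling error is the signed measure $\xi=Q_n-q_*$.

\subsection{Target densities}

For $s>0$, let $\PS_s$ be the set of probability densities with $\|p\|_{C^s}\le B$. This norm controls the derivatives up to order $\lceil s\rceil-1$, and the H\"older seminorm of exponent $s+1-\lceil s\rceil\in(0,1]$ of the highest ones.

Fix a smooth density $\chi$ on $\R/\Z$ that vanishes on $[0,1/2]$. We take $B$ large enough that $\PS_s$ contains
\begin{equation}\label{hard targets}
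p^\circ(x)=1-\cos2\pi x_1,\qquad p_M^\pm(x)=(1-M^{-s})\chi(x_1)+M^{-s}\big(1\pm\tfrac12\cos2\pi Mx_1\big)
\end{equation}
for all integers $M\ge1$.

\subsection{Training rule}

Let $\EM(p)=p\,K^*(Q_n/Kp)$. We run (\ref{EM}) from $p_0\equiv1$, so that
\begin{equation*}
p_{t+1}=\EM(p_t)=p_t(1+g_t),\qquad g_t=K^*(Q_n/q_t)-1,\qquad q_t=Kp_t .
\end{equation*}

\subsection{Test loss}

For nonnegative functions, put
\begin{equation*}
\He^2(f,p)=\int(\sqrt f-\sqrt p)^2,\qquad \KL(p\|f)=\int\kl(p,f),\qquad \kl(u,w)=u\log\frac uw-u+w .
\end{equation*}
The quantity $\He^2(f,p)$ is at most $\KL(p\|f)$ and at most $\|f-p\|_{L^1}\le\|f-p\|$. Our upper bounds for EM are in $\KL$ and our lower bounds are in $\He^2$. The following standard facts are the benchmark.

\begin{proposition}[Benchmark]\label{prop benchmark}
For each of the losses $\He^2(\cdot,p_*)$, $\|\cdot-p_*\|_{L^1}$ and $\|\cdot-p_*\|$, some estimator has risk over $\PS_s$ at most $Cn^{-s/(2s+2a+d)}$ for ordinary smooth noise, and at most $C(\log n)^{-s/2}$ for Gaussian noise.
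For Gaussian noise and any estimator $\hat p$, some $p_*\in\PS_s$ has $\He^2(\hat p,p_*)\ge c(\log n)^{-s/2}$ with probability at least $1/3$.
\end{proposition}

\section{Generalization Error}\label{sec general}

Let $\HS=K^*L^2(\Omega)$, with the Hilbert norm $\|K^*w\|_\HS=\|w\|_{L^2(q_*)}$. Thus $\|\theta\|_\HS^2\asymp\sum_m|\hat\theta(m)/\hat k(m)|^2$. Define
\begin{equation*}
F(\theta)=\KL(p_*\|e^\theta),\qquad A_M=\sup_{|m|\le M}\frac{\lb m\rb^{-a}}{|\hat k(m)|}\ge1 .
\end{equation*}
The next theorem is proved by treating $\log p_t$ as a perturbed gradient descent on $F$ in $\HS$.

\begin{theorem}[Generalization error]\label{thm oracle}
Assume (\ref{noise}), and let $p_*\le B$ be any density. Let $T\ge1$ be an integer such that $V:=T^{1+d/(2a)}/n\le(\log n)^{-2}$. With probability $1-\delta$, the following holds for all $\theta\in\HS$ and $M\in[1,\infty]$, where
\begin{equation*}
\mathcal E=F(\theta)+\frac{\|\theta\|_\HS^2+A_M^2}{T}+M^{-2a}+V .
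\end{equation*}
\begin{enumerate}
\item $\KL(p_*\|p_T)\le C\mathcal E$.
\item For each $t\le T$ we can write $\log p_t=\phi_t+\omega_t$ with
\begin{equation*}
\|\phi_t\|_\HS^2\le CT\mathcal E,\qquad\|\omega_t\|_\infty\le C\big((\log n)^{-1/2}+M^{d/2-a}\big).
\end{equation*}
\end{enumerate}
\end{theorem}

Part 1 bounds the error. Part 2 limits how rough $\log p_t$ can be, and will give a lower bound.

\section{Ordinary Smooth Noise}\label{sec ordinary}

In this section the noise is ordinary smooth. Then $\HS=H^a$ and $A_\infty\le C$, so we use Theorem \ref{thm oracle} with $M=\infty$. Set
\begin{equation*}
s_c=\frac{6a}{2a-1},\quad\bar s=\min(s,s_c),\quad\beta=\frac{\bar s}{\bar s+2a}=\min\Big(\frac s{s+2a},\frac3{2+2a}\Big),
\end{equation*}
\begin{equation*}
T_n=\Big\lceil n^{\frac1{1+\beta+d/(2a)}}\Big\rceil,\qquad\ep_n=n^{-\frac\beta{1+\beta+d/(2a)}} .
\end{equation*}
The number $\ep_n$ is the rate in (\ref{main rate}). At $T=T_n$ we have $V\asymp T^{-\beta}\asymp\ep_n$ and $V\ge\ep_n$.

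\subsection{Early stopping}

\begin{proposition}[Approximation error]\label{prop approx}
For every $p_*\in\PS_s$ and $T\ge1$, there is $\theta\in H^a$ with $F(\theta)+\|\theta\|_{H^a}^2/T\le CT^{-\beta}$.
\end{proposition}

Inserting this $\theta$ into Theorem \ref{thm oracle} gives the upper bound.

\begin{corollary}[Early stopping]\label{cor upper}
For every $p_*\in\PS_s$, with probability $1-\delta$, $\KL(p_*\|p_{T_n})\le C\ep_n$.
\end{corollary}

\subsection{Overfitting and slow learning}

Stopping much later than $T_n$ cannot beat the rate $\ep_n$ for any target. For some targets, no earlier time can beat it either.

\begin{proposition}[Overfitting]\label{prop late}
There is a constant $\Lambda$ such that for every $p_*\in\PS_s$, with probability $1-\delta$, we have $\He^2(p_t,p_*)\ge\ep_n$ for all $t\ge\Lambda T_n$.
\end{proposition}

\begin{proposition}[Slow learning]\label{prop early}
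Fix $\Lambda\ge1$. For each $n$ there is $p_*\in\PS_s$ such that, with probability $1-\delta$, we have $\He^2(p_t,p_*)\ge c\,\ep_n$ for all $t\le\Lambda T_n$. Here $c$ also depends on $\Lambda$. If $s\ge s_c$, one can take $p_*=p^\circ$.
\end{proposition}

Together, the last three statements give our main result.

\begin{theorem}[Exact rate]\label{thm main}
For every $s>0$, the iterate $p_{T_n}$ satisfies $\He^2(p_{T_n},p_*)\le C\ep_n$ with probability $1-\delta$, for each $p_*\in\PS_s$. Conversely, for each $n$ there is $p_*\in\PS_s$ such that, with probability $1-\delta$,
\begin{equation*}
\inf_{t\ge0}\|p_t-p_*\|_{L^1}\ \ge\ \inf_{t\ge0}\He^2(p_t,p_*)\ \ge\ c\,\ep_n .
\end{equation*}
\end{theorem}

The exponent of $\ep_n$ is strictly smaller than $s/(2s+2a+d)$. By Proposition \ref{prop benchmark}, no stopping rule makes EM minimax optimal over $\PS_s$ in Hellinger, $L^1$ or $L^2$ distance.

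\subsection{Remarks}

\begin{remark}[Reading the exponents]
The following picture is heuristic and is not used in the proofs. Where the density has height $\lambda$, EM resolves the length $(\lambda t)^{-1/(2a)}$ at time $t$. A ripple of width $h$ and height $h^s$ in a dark region is therefore missed until $t\approx h^{-s-2a}$, at a cost of $h^s$. A quadratic zero is resolved to width $h$ at time $t\approx h^{-2-2a}$, at a cost of $h^3$. These are the two values of $\beta$. Meanwhile, the bright regions fit noise at the finer scale $t^{-1/(2a)}$, which costs $V$.
\end{remark}

\begin{remark}[Corrupting the data can help]
Let $s<a$, and replace each observation by a uniform point, independently with probability $1/2$. The new target is $\tilde p=(1+p_*)/2$, and $\log\tilde p$ is bounded in $C^s$. With the kernel $\Phi_h$ of Section \ref{sec prelim}, the function $\theta=\Phi_h*\log\tilde p$ satisfies $\KL(\tilde p\|e^\theta)\le Ch^{2s}$ and $\|\theta\|_{H^a}\le Ch^{s-a}$. Take $h=n^{-1/(2s+2a+d)}$ and $T=\lceil h^{-2a}\rceil$. By Theorem \ref{thm oracle} and Pinsker's inequality, EM on the new sample satisfies
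\begin{equation*}
\|(2p_T-1)-p_*\|_{L^1}\le Cn^{-s/(2s+2a+d)}
\end{equation*}
with probability $1-\delta$. So replacing half of the data by pure noise improves the worst-case error by a power of $n$. A similar shift is used in \cite{chae2} to handle solutions that change sign.
\end{remark}

\section{Gaussian Noise}\label{sec gaussian}

\begin{theorem}[Exact rate]\label{thm gaussian}
Let the noise be Gaussian.
\begin{enumerate}
\item For every $p_*\in\PS_s$ and $T=\lceil\sqrt n\rceil$, with probability $1-\delta$,
\begin{equation*}
\KL(p_*\|p_T)\le C(\log n)^{-\min(s,3)/2}.
\end{equation*}
\item For $p_*=p^\circ$, with probability $1-\delta$, $\ \inf_{t\ge0}\He^2(p_t,p^\circ)\ge c(\log n)^{-3/2}$.
\end{enumerate}
\end{theorem}

By Proposition \ref{prop benchmark}, early-stopped EM attains the minimax Hellinger rate over $\PS_s$ exactly when $s\le3$.

\section{Proofs}\label{sec proofs}

Since constants may depend on $\delta$, we intersect finitely many events of probability $1-\delta$ without further comment.

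\subsection{Preliminaries}\label{sec prelim}

Fix an even Schwartz function $\Phi$ on $\R^d$ whose Fourier transform is supported in the unit ball and equals $1$ near the origin. Put $\Phi_h=h^{-d}\Phi(\cdot/h)$. If $\|p\|_{C^s}\le C$ and $h\le1$, then
\begin{equation}\label{mollifier}
\|\Phi_h*p-p\|_\infty\le Ch^s,\qquad\|\Phi_h*p\|_{C^s}\le C,\qquad\|\nabla^j\Phi_h*p\|_\infty\le C_jh^{s-j}\quad(j\ge s).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop benchmark}]
The function with Fourier coefficients $\hat\Phi(hm)\hat Q_n(m)/\hat k(m)$ has mean $\Phi_h*p_*$ and integrated variance at most $Cn^{-1}\sum_{|m|\le1/h}|\hat k(m)|^{-2}$. Take $h=n^{-1/(2s+2a+d)}$ in the ordinary smooth case, and $h^{-2}=\log n/(4\varsigma)$ in the Gaussian case. This gives the $L^2$ and $L^1$ bounds. Passing to the normalized positive part at most doubles the $L^1$ error, which gives the bound for $\He^2$.

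For the lower bound, let $M=\lceil(2\log n/\varsigma)^{1/2}\rceil$. Then $\He^2(p_M^+,p_M^-)\ge cM^{-s}$ and $\|Kp_M^+-Kp_M^-\|_\infty\le n^{-2}$. The two laws of the sample are within $1/n$ in total variation, and Le Cam's two-point argument applies.
\end{proof}

For $\sigma>d/2$, the space $H^\sigma$ is a Banach algebra that embeds in $L^\infty$, and composition with a smooth function preserves its bounded sets \cite{taylor}. Call $q=Kp$ a \emph{mixture} if $p$ is a density. Since $a>d$, we have $k\in H^{a/2}$. Hence every mixture satisfies
\begin{equation}\label{mixture}
c\le q\le C,\qquad\|q\|_{H^{a/2}}+\|1/q\|_{H^{a/2}}+\|\log q\|_{H^{a/2}}\le C,\qquad\KL(q_*\|q)\ge c\|q-q_*\|^2 .
\end{equation}
Also $c\le K^*(Q/q)\le C$ for every probability measure $Q$. In particular, $c\le1+g_t\le C$.

The identity $f-p_*=(\sqrt f-\sqrt{p_*})^2+2\sqrt{p_*}(\sqrt f-\sqrt{p_*})$ gives
\begin{equation}\label{hellinger}
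\Big|\int(f-p_*)\psi\Big|\le\|\psi\|_\infty\He^2(f,p_*)+2\|\psi\|_{L^2(p_*)}\He(f,p_*).
\end{equation}
We also have $F(\theta+\omega)-F(\theta)=\int(e^\theta-p_*)(e^\omega-1)+\int p_*(e^\omega-1-\omega)$. By (\ref{hellinger}),
\begin{equation}\label{perturb}
F(\theta+\omega)\le CF(\theta)+C\int p_*\omega^2\qquad\text{whenever }\|\omega\|_\infty\le C .
\end{equation}

Let $\LL(p)=\int\log(Kp/q_*)\,dQ_n$ be the log-likelihood ratio. The next lemma is a form of the inequalities in \cite{csiszar}.

\begin{lemma}[Likelihood ascent]\label{lem ascent}
We have $\LL(p_{t+1})-\LL(p_t)\ge\KL(p_{t+1}\|p_t)$. For every bounded density $p$ and all $t>t_0$,
\begin{equation*}
(t-t_0)\big(\LL(p)-\LL(p_t)\big)\le\sum_{j=t_0}^{t-1}\big(\LL(p)-\LL(p_j)\big)\le\KL(\EM(p)\|p_{t_0}).
\end{equation*}
\end{lemma}
\begin{proof}
The ratio $q_{t+1}(y)/q_t(y)$ is the mean of $1+g_t$ under the density $k(y-\cdot)p_t/q_t(y)$. Apply Jensen's inequality to its logarithm and integrate against $Q_n$ to get the first claim.

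Let $q=Kp$ and $G=K^*(Q_n/q)$. The ratio $(1+g_j(x))/G(x)$ is the mean of $q/q_j$ under the probability measure $k(y-x)\,dQ_n(y)/(q(y)G(x))$. Apply Jensen's inequality and integrate against $\EM(p)=pG$:
\begin{equation*}
\int\EM(p)\log(1+g_j)\ \ge\ \LL(p)-\LL(p_j)+\KL(\EM(p)\|p).
\end{equation*}
The left side is $\KL(\EM(p)\|p_j)-\KL(\EM(p)\|p_{j+1})$. Sum over $j$ and use the first claim.
\end{proof}

\subsection{Proof of generalization error}

\begin{lemma}[Sampling error]\label{lem sampling}
In the setting of Theorem \ref{thm oracle}, the following holds with probability $1-\delta$. For every mixture $q$ we have $K^*(\xi/q)=K^*\nu+z$, where
\begin{equation}\label{split}
\|\nu\|^2\le\frac{CV}T,\qquad\|z\|^2\le\frac{CV}{T^2},\qquad\|z\|_\infty\le\frac C{T\sqrt{\log n}}\le\frac1T .
\end{equation}
Moreover, for every mixture $q$ and every density $p$, with $r=Kp-q_*$,
\begin{equation}\label{local}
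\Big|\int\frac rq\,d\xi\Big|\le C\|r\|\sqrt{V/T}+\frac{2\He^2(p,p_*)+CV}T .
\end{equation}
\end{lemma}
\begin{proof}
Let $N=T^{1/(2a)}$, so that $V=TN^d/n$. Put $f=1/q$, $k_N=k-\Pi_Nk$ and
\begin{equation*}
\nu=\Pi_N(f\xi),\qquad z(x)=\int k_N(y-x)f(y)\,d\xi(y).
\end{equation*}
By (\ref{mixture}) and Cauchy--Schwarz, $|\widehat{f\xi}(m)|^2\le C\,\Xi_m$, where $\Xi_m=\sum_l\lb l\rb^{-a}|\hat\xi(m-l)|^2$. The variable $\Xi_m$ does not depend on $q$, and $\E\,\Xi_m\le C/n$. Therefore
\begin{equation*}
T\|\nu\|^2+T^2\|z\|^2\le CT\sum_{|m|\le N}\Xi_m+CT^2\sum_{|m|>N}\lb m\rb^{-2a}\,\Xi_m .
\end{equation*}
The right side has mean at most $CV$. Markov's inequality gives the first two bounds.

Next, $z(x)=\sum_l\hat f(l)W_l(x)$ with $W_l(x)=\int k_N(y-x)e^{2\pi il\cdot y}d\xi(y)$. By (\ref{mixture}), $\sum_l|\hat f(l)|\le C$ and $\sum_{|l|>R}|\hat f(l)|\le CR^{-(a-d)/2}$. By (\ref{noise}), the functions $k_N$ are uniformly bounded and uniformly H\"older continuous, and hence so are the $W_l$. Thus $\|z\|_\infty\le C\max|W_l(x)|+1/n$, where the maximum is over a fixed set of $n^C$ pairs $(l,x)$. Each $W_l(x)$ is a centered average of bounded variables with variance at most $C\|k_N\|^2\le CN^{d-2a}$. By Bernstein's inequality and a union bound,
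\begin{equation*}
T\|z\|_\infty\le C\big(\sqrt{V\log n}+T\log n/n\big)\le C/\sqrt{\log n}.
\end{equation*}
Finally, $\int(r/q)\,d\xi=\int r\nu+\int(p-p_*)z$, so (\ref{local}) follows from (\ref{hellinger}) and (\ref{split}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm oracle}]
Work on the event of Lemma \ref{lem sampling}, and assume $A_M<\infty$. Let $\nu_t,z_t$ correspond to $q=q_t$. Put $r_t=q_t-q_*$ and $F_t=\KL(p_*\|p_t)$.

\emph{Step 1: descent.} Write $g_t=g_t^0+\zeta_t$, where $g_t^0=K^*(q_*/q_t)-1$ and $\zeta_t=K^*(\xi/q_t)$. Then $\|g_t^0\|\le C\|r_t\|$ and $\|\zeta_t\|^2\le CV/T$. Both $1+g_t$ and $1+g_t^0$ are bounded below, so
\begin{equation*}
F_t-F_{t+1}=\int p_*\log(1+g_t)\ge\int p_*\log(1+g_t^0)+\int p_*\zeta_t-C\|\zeta_t\|\big(\|g_t^0\|+\|\zeta_t\|\big).
\end{equation*}
By Jensen's inequality, the first term on the right is at least $\KL(q_*\|q_t)\ge c\|r_t\|^2$. The second equals $-\int(r_t/q_t)\,d\xi$, because $\xi$ has total mass zero. Using (\ref{local}) and Young's inequality,
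\begin{equation}\label{descent}
F_{t+1}\le(1+2/T)F_t-c\|r_t\|^2+CV/T .
\end{equation}
Since $F_0\le\log B$ and $V\le1$, we get $F_t\le C$ for $t\le T$, and then
\begin{equation}\label{summable}
\sum_{t<T}\alpha_t\le C,\qquad\alpha_t:=\|r_t\|^2+V/T .
\end{equation}
Interpolation with $\|r_t\|_{H^{a/2}}\le C$ gives $\|r_t\|_\infty\le C\|r_t\|^\tau$ for some $\tau\in(0,1)$. By H\"older's inequality and (\ref{summable}),
\begin{equation}\label{summable2}
\sum_{t<T}\frac{\|r_t\|_\infty^2}{t+2}\le C .
\end{equation}

\emph{Step 2: decomposition.} Let $\bar g_t=g_t-z_t$. Then
\begin{equation}\label{gbar}
\bar g_t=K^*\Big(-\frac{r_t}{q_*}+\frac{r_t^2}{q_*q_t}+\nu_t\Big),\qquad\|\bar g_t\|_{H^a}^2\le C\|\bar g_t\|_\HS^2\le C\alpha_t .
\end{equation}
By (\ref{split}), $1+\bar g_t\ge c$. The remainder $\rho_t=\log(1+\bar g_t)-\bar g_t$ is $\bar g_t^2$ times a smooth function of $\bar g_t$. Hence $\|\rho_t\|_{H^a}\le C\alpha_t$ and $\|\Pi_M\rho_t\|_\HS\le CA_M\alpha_t$. Define
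\begin{equation*}
\phi_t=\sum_{j<t}(\bar g_j+\Pi_M\rho_j),\qquad\omega_t=\sum_{j<t}\Big(\rho_j-\Pi_M\rho_j+\log\frac{1+g_j}{1+\bar g_j}\Big).
\end{equation*}
Then $\log p_t=\phi_t+\omega_t$, and the last logarithm is bounded by $C|z_j|$. From (\ref{split}) and (\ref{summable}) we obtain the stated bound on $\|\omega_t\|_\infty$, and also $\|\omega_t\|^2\le C(M^{-2a}+V)$.

\emph{Step 3: Lyapunov function.} Let $v_t=\phi_t-\theta=\log p_t-(\theta+\omega_t)$ and $\mathcal E_0=F(\theta)+M^{-2a}+V$. By the definition of $\HS$, the convexity of $F$ and (\ref{perturb}),
\begin{equation*}
\big\lb v_t,-K^*(r_t/q_*)\big\rb_\HS=-\int v_t\,(p_t-p_*)\le F(\theta+\omega_t)-F_t\le C\mathcal E_0-F_t .
\end{equation*}
Since $v_{t+1}=v_t+\bar g_t+\Pi_M\rho_t$, formula (\ref{gbar}) gives
\begin{align*}
\tfrac12\|v_{t+1}\|_\HS^2-\tfrac12\|v_t\|_\HS^2\le{}&C\mathcal E_0-F_t+C\|v_t\|_\HS\big(\|r_t\|_\infty\|r_t\|+\sqrt{V/T}\big)\\
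&+C\alpha_t\big(\|v_t\|_\HS^2+A_M^2\big).
\end{align*}
Put $E_t=\frac12\|v_t\|_\HS^2+(t+1)F_t$, and add $t+2$ times (\ref{descent}) to this inequality. By Young's inequality,
\begin{equation*}
C\|v_t\|_\HS\|r_t\|_\infty\|r_t\|-c(t+2)\|r_t\|^2\le\frac{C\|r_t\|_\infty^2}{t+2}E_t,\qquad\|v_t\|_\HS\sqrt{V/T}\le\frac{E_t}T+V .
\end{equation*}
So for $t<T$,
\begin{equation*}
E_{t+1}\le\Big(1+\frac CT+C\alpha_t+\frac{C\|r_t\|_\infty^2}{t+2}\Big)E_t+C\mathcal E_0+CA_M^2\alpha_t .
\end{equation*}
By (\ref{summable}), (\ref{summable2}) and Gr\"onwall's inequality, $E_t\le C(E_0+T\mathcal E_0+A_M^2)\le CT\mathcal E$ for all $t\le T$. This bounds both $F_T$ and $\|\phi_t\|_\HS$.
\end{proof}

\subsection{Approximation near zeros}\label{sec approx}

Let $p_*\in\PS_s$ and $h\in(0,1]$. Set $f=\Phi_h*p_*+C_0h^s$. By (\ref{mollifier}), for a large constant $C_0$,
\begin{equation}\label{f}
p_*+h^s\le f\le p_*+Ch^s,\qquad\|f\|_{C^s}\le C,\qquad|\nabla^jf|\le C_jh^{s-j}\quad(j\ge s).
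\end{equation}
If $s>1$, expand $f\ge0$ by Taylor's formula in the direction $-\nabla f$. This gives, pointwise,
\begin{equation}\label{glaeser}
y|\nabla f|\le C\Big(f+\sum_{2\le j<s}y^j|\nabla^jf|+y^s\Big)\qquad\text{for all }y>0 .
\end{equation}

We will estimate integrals along lines. Let $\mathcal V=\{0,\dots,\lceil s\rceil\}^d$. A polynomial of degree less than $s$ that vanishes on $\mathcal V$ is zero, so $|\nabla^jf|\asymp\max_{v\in\mathcal V}|\partial_v^jf|$ for $2\le j<s$. Also, an integral over $\Omega$ is the average over $x$ of the integrals along $u\mapsto x+uv$, $u\in[0,1]$. On these segments we use two known results.
\begin{itemize}
\item If $g\in C^\sigma([0,1])$ is real and $\sigma>1$, then $|g|^{1/\sigma}$ has total variation at most $C_\sigma\|g\|_{C^\sigma}^{1/\sigma}$ \cite{ghisi}.
\item If $|f^{(j)}|\ge\mu$ on an interval, then the part of the interval where $|f|\le\lambda$ has measure at most $C_j(\lambda/\mu)^{1/j}$ \cite{carbery}.
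\end{itemize}

\begin{lemma}\label{lem partition}
Let $f\ge0$ satisfy $\|f\|_{C^s([0,1])}\le C$, and let $2\le j<s$ and $h\in(0,1]$. Then $[0,1]$ splits into finitely many intervals $I$, with numbers $\ell_I\ge h$ such that $\sum_I\ell_I\le C$. Each interval is of one of two types:
\begin{enumerate}
\item[(i)] $|f^{(j)}|\le Ch^{s-j}$ on $I$;
\item[(ii)] $|f^{(j)}|\asymp\mu:=\ell_I^{s-j}$ on $I$, and for all $y>0$ and $b>1$,
\begin{equation}\label{sublevel}
\int_I\Big(\frac\mu{f+\mu y^j}\Big)^{b/j}\le C_b\,y^{1-b}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma=s-j$ and $G=\max(|f^{(j)}|^{1/\sigma},h)$. Starting from $0$, end each interval at the first point where $G$ has doubled or halved, or at $1$. There are finitely many intervals, because $\log G$ is uniformly continuous. Let $\ell_I$ be the value of $G$ at the left endpoint, so that $\ell_I\le C$.

Consider an interval other than the last. If $\sigma>1$, then $\ell_I$ is at most twice the variation of $G$ on $I$. If $\sigma\le1$, then $G^\sigma$ is $\sigma$-H\"older, so $\ell_I\le C|I|$. In both cases $\sum_I\ell_I\le C$.

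If $\ell_I\le2h$, then $I$ has type (i). Otherwise $G>h$ on $I$, so $|f^{(j)}|\asymp\mu$. The set $\{f\le\mu(2^iy)^j\}\cap I$ then has measure at most $C2^iy$. The integral in (\ref{sublevel}) is thus at most $C\sum_{i\ge0}(2^iy)^{1-b}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop approx}]
After enlarging $B$ we may assume that $s=\bar s\le s_c$. Let $h=T^{-1/(s+2a)}$, so that $h^s=h^{-2a}/T=T^{-\beta}$. Put $\bar a=\lfloor a\rfloor+1$. The index $j$ in sums ranges over $2\le j<s$. We will raise $f$ to a variable floor $\lambda$ and take the logarithm.

\emph{Step 1: the floor.} Fix $P>\bar a(s+2a)$ and define
\begin{equation*}
R_0^P=h^{-P}+\sum_j|T\nabla^jf|^{P/(j+2a)},\qquad\lambda=R_0^{2a}/T ,
\end{equation*}
with Euclidean norms on tensors. By this definition and (\ref{f}), $|T\nabla^if|\le C_iR_0^{i+2a}$ for every $i\ge2$. All the exponents $P/(j+2a)$ exceed $\bar a$. The chain rule therefore gives $|\nabla^iR_0^P|\le CR_0^{P+i}$, and so $|\nabla^i\lambda|\le C\lambda R_0^i$ for $i\le\bar a$. Also $\lambda\le C$.

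Let $\eta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
\begin{equation*}
w=\lambda\,\eta(f/\lambda),\qquad\theta=\log(f+w),\qquad R=\frac1h+\sum_j\Big(\frac{|\nabla^jf|}{f+\lambda}\Big)^{1/j}.
\end{equation*}

\emph{Step 2: reduction to $\int R^{2a}$.} We have $|\nabla^if|\le C(f+\lambda)R^i$ for $1\le i\le\bar a$. This holds by definition for $2\le i<s$, by (\ref{f}) for $i\ge s$, and by (\ref{glaeser}) with $y=1/R$ for $i=1<s$.

On the set $\{f\le2\lambda\}$ we have $R_0\le CR$. Indeed, by considering the largest term of $R_0^P$, either $R_0\le C/h$ or $|\nabla^jf|\ge c\lambda R_0^j$ for some $j$. Since $w$ vanishes off this set, it follows that everywhere
\begin{equation*}
w\le CR^{2a}/T,\qquad|\nabla^iw|\le C\lambda R^i\quad(i\le\bar a).
\end{equation*}
As $f+w\ge(f+\lambda)/2$, we conclude that $|\nabla^i\theta|\le CR^i$ for $1\le i\le\bar a$.

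Let $i=\lfloor a\rfloor\ge1$ and $\tau=a-i$. The exponents $2a/i$ and $2a/(i+1)$ lie in $(1,\infty)$. Complex interpolation of Sobolev spaces \cite{bergh} and Poincar\'e's inequality give
\begin{equation*}
\big\|\theta-\textstyle\int\theta\big\|_{H^a}\le C\|\nabla^i\theta\|_{L^{2a/i}}^{1-\tau}\|\nabla^{i+1}\theta\|_{L^{2a/(i+1)}}^\tau\le C\big(\int R^{2a}\big)^{1/2}.
\end{equation*}
The mean satisfies $|\int\theta|\le C+s\log(1/h)\le Ch^{-a}$. Since $e^\theta\ge p_*$, we also have $F(\theta)\le\int(e^\theta-p_*)\le Ch^s+\int w$. Altogether,
\begin{equation*}
F(\theta)+\frac{\|\theta\|_{H^a}^2}T\le\frac CT\int R^{2a}\le Ch^s+\frac CT\sum_j\sum_{v\in\mathcal V}\int\Big(\frac{|\partial_v^jf|}{f+\lambda}\Big)^{2a/j}.
\end{equation*}

\emph{Step 3: the integral.} Fix $j$, $v$ and a segment in direction $v$, and apply Lemma \ref{lem partition}. Since $f\ge h^s$, the intervals of type (i) contribute at most $Ch^{-2a}/T=CT^{-\beta}$ in total.

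On an interval of type (ii), write $\ell=\ell_I$ and take $y=(T\mu)^{-1/(j+2a)}$. The definition of $\lambda$ gives $\lambda\ge c\mu y^j$. By (\ref{sublevel}) with $b=2a$, the contribution is at most a constant times
\begin{equation*}
\frac{y^{1-2a}}T=\ell^{s+1}\big(T\ell^{s+2a}\big)^{-\frac{j+1}{j+2a}}\le\ell^{s+1}\big(T\ell^{s+2a}\big)^{-\beta}=\ell\,T^{-\beta}.
\end{equation*}
Here we used $T\ell^{s+2a}\ge1$ and $\frac{j+1}{j+2a}\ge\frac3{2+2a}\ge\beta$. The bound $\sum_I\ell_I\le C$ finishes the proof.
\end{proof}

\subsection{Proof of overfitting}

\begin{proof}[Proof of Proposition \ref{prop late}]
Let $T=T_n$ and $N=T^{1/(2a)}$, so that $V/T=N^d/n$. Work on the events of Lemma \ref{lem sampling} and Corollary \ref{cor upper}.

\emph{Step 1: densities near $p_*$ have low likelihood.} Let $p$ be a density, $q=Kp$ and $r=q-q_*$. Then
\begin{equation*}
\LL(p)=-\KL(q_*\|q)+\int_0^1\!\!\int\frac r{q_*+ur}\,d\xi\,du .
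\end{equation*}
Each $q_*+ur$ is a mixture. By (\ref{mixture}), (\ref{local}) and Young's inequality,
\begin{equation}\label{low likelihood}
\LL(p)\le\big(2\He^2(p,p_*)+C_1V\big)/T\qquad\text{for every density }p .
\end{equation}

\emph{Step 2: a density with higher likelihood.} Let $J=\lceil\Gamma N\rceil$, with a constant $\Gamma$ to be chosen. The constants in this step do not depend on $\Gamma$, although the threshold for $n$ does. Note that $J^{2a+d}\log n/n\to0$.

Since $\max p_*\ge1$, there is a cube $U$ of side $c$ on which $p_*\ge1/2$. Fix $\psi=\Delta^{\lceil a\rceil}\varphi$, a power of the Laplacian applied to some $\varphi\in C_c^\infty((0,1)^d)$, with $\|\psi\|=1$. Let $\psi_j=J^{d/2}\psi(J\cdot-j)$, where $j$ indexes the $\asymp J^d$ grid cells inside $U$. These functions are orthonormal and have mean zero.

For a coefficient vector $b$, scaling gives $\|\sum b_j\psi_j\|_{H^\sigma}\le CJ^\sigma|b|$ at $\sigma=\pm2\lceil a\rceil$, and hence at $\sigma=\pm a$ by interpolation. Together with $\|\cdot\|^2\le\|\cdot\|_{H^a}\|\cdot\|_{H^{-a}}$, this shows that $\|K\sum b_j\psi_j\|\asymp J^{-a}|b|$.

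Define the vector $u(y)=(J^aK\psi_j(y)/q_*(y))_j$. Under $q_*$ it has mean zero and covariance $\Sigma$ with $cI\preceq\Sigma\preceq CI$. By Bessel's inequality, $|u|^2\le CJ^{2a}$, so $\E|u|^4\le CJ^{2a+d}=o(n)$. Let $\bar u=\int u\,dQ_n$ and $\Sigma_n=\int uu^\top dQ_n$. Then $\E|\bar u|^2\asymp J^d/n$, and
\begin{equation*}
\mathrm{Var}\,|\bar u|^2\le\frac{2\,\mathrm{tr}\,\Sigma^2}{n^2}+\frac{\E|u|^4}{n^3}\le\frac{CJ^d}{n^2},\qquad\E\|\Sigma_n-\Sigma\|_{\mathrm{Frob}}^2\le\frac{\E|u|^4}n\to0 .
\end{equation*}
By the inequalities of Chebyshev and Bernstein, with probability tending to one,
\begin{equation*}
|\bar u|^2\asymp J^d/n,\qquad\Sigma_n\preceq C_2I,\qquad\max_j|\bar u_j|\le C\sqrt{\log n/n}.
\end{equation*}

Put $\tau=1/(2C_2)$, $f=\tau J^a\sum_j\bar u_j\psi_j$ and $\tilde p=p_*+f$. The function $f$ is supported in $U$, and $\|f\|_\infty^2\le CJ^{2a+d}\log n/n\to0$. So $\tilde p$ is a density, and $K\tilde p/q_*=1+\tau\bar u\cdot u$ is uniformly close to $1$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
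\begin{equation*}
\LL(\tilde p)\ge\tau|\bar u|^2-\tau^2\bar u^\top\Sigma_n\bar u\ge cJ^d/n\ge c\,\Gamma^dV/T .
\end{equation*}
Fix $\Gamma$ so that $\LL(\tilde p)\ge(C_1+3)V/T$.

\emph{Step 3: EM nearly reaches this likelihood.} With $\Gamma$ fixed, $\|f\|^2\le CV$. Let $\tilde q=K\tilde p$. Then $\EM(\tilde p)=p_*w$, where
\begin{equation*}
w=(1+f/p_*)\big(1-K^*(Kf/\tilde q)+K^*(\xi/\tilde q)\big)
\end{equation*}
and $f/p_*=0$ outside $U$. We have $0\le w\le C$, and $\|w-1\|^2\le CV$ by (\ref{split}). For $w\in[0,C]$ and $x>0$,
\begin{equation*}
\kl(w,x)=\kl(1,x)+\kl(w,1)-(w-1)\log x\le C\,\kl(1,x)+C(w-1)^2,
\end{equation*}
because $\min(|\log x|,\log^2x)\le C\,\kl(1,x)$. By the homogeneity of $\kl$,
\begin{equation*}
\KL(\EM(\tilde p)\|p_T)\le C\,\KL(p_*\|p_T)+CV\le C_3V .
\end{equation*}
Let $\Lambda=1+C_3$. For all $t\ge\Lambda T$, Lemma \ref{lem ascent} gives $\LL(p_t)\ge(C_1+2)V/T$. By (\ref{low likelihood}), $\He^2(p_t,p_*)\ge V\ge\ep_n$.
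\end{proof}

\subsection{Proof of slow learning}

\begin{proof}[Proof of Proposition \ref{prop early}]
Apply Theorem \ref{thm oracle} and Proposition \ref{prop approx} with $T=\lceil\Lambda T_n\rceil$. With probability $1-\delta$, for all $t\le T$,
\begin{equation*}
\log p_t=\phi_t+\omega_t,\qquad\|\phi_t\|_{H^a}^2\le CT_n^{1-\beta},\qquad\|\omega_t\|_\infty\le C/\sqrt{\log n}.
\end{equation*}
The constants are the same for all $p_*\in\PS_s$, so we may choose the target afterwards.

Let $\bar a=\lfloor a\rfloor+1$, and let $D_y$ be the forward difference of order $\bar a$ with step $y$ in the variable $x_1$. By Parseval's identity, $\|D_y\phi\|\le Cy^a\|\phi\|_{H^a}$. Suppose that a set $S$ and numbers $y,\lambda,c_0>0$ satisfy:
\begin{enumerate}
\item[(a)] $|D_y\log p_*|\ge c_0$ on $S$;
\item[(b)] $p_*\ge\lambda$ on the union $S'$ of the translates of $S$ by $0,y,\dots,\bar ay$ in $x_1$;
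\item[(c)] $y^{2a}T_n^{1-\beta}\le c_1|S|$, for a sufficiently small constant $c_1$ depending on $c_0$.
\end{enumerate}
By (c) and Chebyshev's inequality, $|D_y\phi_t|\le c_0/4$ on at least half of $S$. On that half, $|D_y\log(p_t/p_*)|\ge c_0/2$. Hence $|\log(p_t/p_*)|\ge2^{-\bar a-1}c_0$ on a subset of $S'$ of measure at least $|S|/(2\bar a+2)$. By (b),
\begin{equation*}
\He^2(p_t,p_*)\ge c\lambda|S| .
\end{equation*}
It remains to arrange (a)--(c) with $\lambda|S|\asymp T_n^{-\beta}$. Let $\Gamma$ be a large constant.

If $s<s_c$, take $p_*=p_M^+$ with $M=\lceil\Gamma T_n^{1/(s+2a)}\rceil$. Let $y=1/(2M)$ and
\begin{equation*}
S=\{x:\ 0\le x_1\le1/4,\ \cos2\pi Mx_1\ge1/2\}.
\end{equation*}
Then $|S|\asymp1$ and $\chi=0$ on $S'$. Along the translates of a point of $S$, the density $p_*$ alternates between two values with ratio at least $5/3$. So (a) holds with $c_0=\log(5/3)$, and (b) holds with $\lambda=M^{-s}/2\asymp T_n^{-\beta}$. Condition (c) holds because $y^{2a}T_n^{1-\beta}\le\Gamma^{-2a}$.

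If $s\ge s_c$, take $p_*=p^\circ$, $y=\Gamma^{-1}T_n^{-1/(2+2a)}$ and $S=\{y\le x_1\le2y\}$. For small $x_1>0$, $\log p^\circ$ equals $2\log x_1$ plus a function that is smooth at $0$. By the mean value theorem, $|D_y\log x_1|\ge(\bar a+2)^{-\bar a}$ on $S$, which gives (a). Condition (b) holds with $\lambda=y^2$, and $\lambda|S|=y^3\asymp T_n^{-\beta}$. Condition (c) holds because $y^{2a}T_n^{1-\beta}=\Gamma^{1-2a}|S|$.
\end{proof}

\subsection{Gaussian noise}

\subsubsection{Proof of the upper bound}

\begin{lemma}\label{lem trig}
Let $s\le3$, $p_*\in\PS_s$ and $M\ge2$. There is $\theta=\Pi_M\theta$ with $\|\theta\|_\infty\le C\log M$ and $F(\theta)\le CM^{-s}$.
\end{lemma}
\begin{proof}
Let $h=1/M$ and take $f$ as in (\ref{f}). Put $\lambda=h^2|\nabla^2f|$ and $\lambda'=\lambda+\sqrt{h^sf}$. We claim that
\begin{equation*}
h^2|\nabla f|^2\le Cf\lambda' .
\end{equation*}
For $s\le2$ this follows from $|\nabla f|^2\le2f\|\nabla^2f\|_\infty\le Cfh^{s-2}$. For $2<s\le3$, use (\ref{glaeser}) with $y=\min((f/|\nabla^2f|)^{1/2},f^{1/s})$, and note that $(h^s/f)^{2/s}\le(h^s/f)^{1/2}$.

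Consider the vector $U=(f,h^2\nabla^2f)$ and the function $\theta_0=\log|U|$. Then $|U|^2=f^2+\lambda^2$ and $h^s\le\lambda'\le2|U|$. The claim and (\ref{f}) give $h^2|\nabla U|^2\le C|U|\lambda'$ and $h^2|\nabla^2U|\le C\lambda'$. Hence
\begin{equation*}
|\nabla\theta_0|\le C/h,\qquad h^2|\nabla^2\theta_0|\le C\lambda'/|U|,\qquad p_*(x+hy)\le C|U(x)|(1+|y|)^3,
\end{equation*}
where the last bound is Taylor's formula for $f$.

Let $\theta=\Phi_h*\theta_0$. Then $\theta=\Pi_M\theta$, $\|\theta\|_\infty\le C\log M$ and $\|\theta-\theta_0\|_\infty\le C$. Since $\Phi$ is even,
\begin{equation*}
(\theta-\theta_0)^2(x)\le C\int_{\R^d}\int_0^1|\Phi(y)|\,|y|^4\,h^4|\nabla^2\theta_0(x-uhy)|^2\,du\,dy .
\end{equation*}
Multiplying by $p_*(x)$, integrating and translating $x$, we get $\int p_*(\theta-\theta_0)^2\le C\int\lambda'^2/|U|$. Also $F(\theta_0)\le\int(|U|-p_*)\le Ch^s+\int\lambda^2/|U|$. By (\ref{perturb}),
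\begin{equation*}
F(\theta)\le Ch^s+C\int\lambda^2/|U| .
\end{equation*}
If $s\le2$, then $\lambda\le Ch^s$ and we are done. If $s>2$, bound the integrand by $C\sum_{v\in\mathcal V}h^4|\partial_v^2f|^2/(f+h^2|\partial_v^2f|)$ and apply Lemma \ref{lem partition} with $j=2$. The intervals of type (i) contribute at most $Ch^s$. By (\ref{sublevel}) with $b=2$ and $y=h$, an interval of type (ii) contributes at most $C\ell_I^{s-2}h^3\le C\ell_Ih^s$. Now sum over $I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm gaussian}, part 1]
We may assume that $s\le3$. Take $M^2=\log n/(8\varsigma)$ and $\theta$ from Lemma \ref{lem trig}. Then $\|\theta\|_\HS^2+A_M^2\le Cn^{1/4}\log^2M$. Since $a=d+1$, we have $M^{-2a}\le M^{-s}$ and $V\le Cn^{-1/4}$. Theorem \ref{thm oracle} gives $\KL(p_*\|p_T)\le CM^{-s}$.
\end{proof}

\subsubsection{Proof of the lower bound}

We use the Remez inequality \cite[Section 5.1]{borwein}. If $\phi$ is a real trigonometric polynomial of degree at most $M$ on $\R/\Z$ and $|S|\le1/4$, then
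\begin{equation}\label{remez}
\|\phi\|_\infty\le e^{CM|S|}\sup_{x\notin S}|\phi(x)| .
\end{equation}
By Fubini's theorem and induction on $d$, it follows that $\|\phi\|_\infty\le e^{CM}\sup_{x\notin S}|\phi(x)|$ on $\Omega$ whenever $|S|\le4^{-d}$. The measures $Q_n/q_t$ have bounded mass, so for all $t$ and $M$,
\begin{equation}\label{tail}
\|g_t-\Pi_Mg_t\|_\infty\le Ce^{-\varsigma M^2/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm gaussian}, part 2]
\emph{Step 1: the form of $\log p_t$ for $t\le n^{50}$.} With probability $1-\delta$, $\|\xi\|_{H^{-a/2}}\le Cn^{-1/2}$. On this event, (\ref{mixture}) gives, with $r_j=q_j-q_*$,
\begin{equation*}
c\|r_j\|^2\le-\LL(p_j)+Cn^{-1/2},\qquad\|g_j\|_\infty\le C\big(\|r_j\|+n^{-1/2}\big).
\end{equation*}
Apply Lemma \ref{lem ascent} with $p=p^\circ$ and $t_0=0$, noting that $\LL(p^\circ)=0$ and $\EM(p^\circ)\le C$. We obtain
\begin{equation*}
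\sum_{j<\sqrt n}\|g_j\|_\infty^2\le C,\qquad\|g_j\|_\infty\le Cn^{-1/4}\quad(j\ge\sqrt n).
\end{equation*}
Now approximate $\log p_t=\sum_{j<t}\log(1+g_j)$. For $j<\sqrt n$, replace $\log(1+g_j)$ by $g_j$, with total error at most $C$. For $j\ge\sqrt n$, replace it by a Taylor polynomial in $g_j$ of fixed degree, with error at most $n^{-50}$ per term. Then replace each $g_j$ by $\Pi_{C\sqrt{\log n}}\,g_j$. By (\ref{tail}) this also costs at most $n^{-50}$ per term. Thus
\begin{equation*}
\|\log p_t-\phi_t\|_\infty\le C,
\end{equation*}
where $\phi_t$ is a trigonometric polynomial of degree at most $M\asymp\sqrt{\log n}$.

\emph{Step 2: the error for $t\le n^{50}$.} Fix $x_2,\dots,x_d$ and let $S=\{x_1:|\log(p_t/p^\circ)|>1\}$. Suppose that $|S|<\eta/M$ for some $\eta\le1$. Let $D$ be the first difference in $x_1$ with step $1/M$. We have $|D\log p^\circ|\le C$ at distance at least $2/M$ from the integers. So $|D\phi_t|\le C$ outside a set of measure $6/M$. By (\ref{remez}), $|D\phi_t|\le C$ on the whole circle, with $C$ independent of $\eta$.

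There is $x_1\in(0,3\eta/M)$ such that neither $x_1$ nor $x_1+1/M$ lies in $S$. At this point,
\begin{equation*}
2\log(1/\eta)-C\le D\log p^\circ\le|D\phi_t|+C\le C .
\end{equation*}
This is impossible for a small constant $\eta$. Hence $|S|\ge c/M$, and so $\int_Sp^\circ\,dx_1\ge cM^{-3}$. Integrating over the other variables gives $\He^2(p_t,p^\circ)\ge cM^{-3}$.

\emph{Step 3: the error for $t>n^{50}$.} Let $p$ be the moving average of $p_{t+1}$ over cubes of side $1/t$. Then $\EM(p)\le Ct^d$ and $\LL(p)\ge\LL(p_{t+1})-C/t$. Both parts of Lemma \ref{lem ascent} give
\begin{equation*}
\KL(p_{t+1}\|p_t)\le\LL(p_{t+1})-\LL(p_t)\le C\log t/t .
\end{equation*}
By Pinsker's inequality, $\int p_t|g_t|\le t^{-1/3}$.

Suppose that $\He^2(p_t,p^\circ)\le c_0$ for some $t>n^{50}$, where $c_0$ is a small constant. Then $p_t\ge c$ outside a set of measure $4^{-d}/2$. Hence $|g_t|\le Ct^{-1/3}$ outside a set of measure $4^{-d}$. Let $J=\lceil(2\log n/\varsigma)^{1/2}\rceil$, so that $t^{-1/3}\le e^{-8\varsigma J^2}$. By (\ref{tail}) and the Remez inequality for $\Pi_{4J}g_t$,
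\begin{equation*}
\|g_t\|_\infty\le Ce^{CJ-8\varsigma J^2}\le e^{-7\varsigma J^2}.
\end{equation*}
The measure $\mu=Q_n/q_t$ satisfies $K^*\mu=1+g_t$, so $|\hat\mu(m)|\le e^{-3\varsigma J^2}$ for $0<|m|\le2J$. Let $m_0=(J,0,\dots,0)$. Splitting the following sum into $|l|<J$ and $|l|\ge J$,
\begin{equation*}
|\hat Q_n(m_0)|=\Big|\sum_l\hat q_t(l)\,\hat\mu(m_0-l)\Big|\le Ce^{-3\varsigma J^2}+Ce^{-\varsigma J^2/2}\le C/n .
\end{equation*}
This conclusion does not involve $t$. Since $q_*(y)=1-e^{-\varsigma}\cos2\pi y_1$ and $J\ge2$, each $m_0\cdot Y_i$ is uniform modulo $1$. By the central limit theorem, the event $|\hat Q_n(m_0)|\le C/n$ has probability tending to zero. Outside this event, $\He^2(p_t,p^\circ)>c_0$ for all $t>n^{50}$.
\end{proof}

\section{Discussion}\label{sec discussion}

Three conclusions follow from the analysis.
\begin{itemize}
\item The implicit regularization of EM acts on the log-density. Its worst-case error is set by how well $\log p_*$ can be approximated in $\HS$, and a quadratic zero limits this however smooth $p_*$ is.
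\item For ordinary smooth noise, a better stopping rule cannot restore optimality. On the hard targets, EM fits noise in the bright regions before it has resolved the dark ones.
\item The loss comes from the algorithm and can be avoided. For $s<a$, adding a uniform background to the data and subtracting it afterwards recovers the benchmark rate in $L^1$.
\end{itemize}

Some questions are not answered here.

\subsection{Other losses and adaptive stopping}
Theorem \ref{thm main} shows that EM is suboptimal in $L^1$ and $L^2$, but it gives the exact rate only in Hellinger distance and relative entropy. The stopping time $T_n$ depends on $\bar s$, and we have not analyzed a data-driven choice.

\subsection{Other observation models}
The proofs use convolution on the torus, a kernel that is bounded below, and the condition $a>d$. These assumptions exclude compactly supported blurs without background, as well as the Radon transform of emission tomography. The lower bound on the mixtures in (\ref{mixture}) fails for those models, and the exponents may be different.

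\end{document}
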